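# When Can a Single Cluster Pass the Sign Test Twice?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse eigenfunction bases are built by keeping those eigenvectors of a Gaussian kernel matrix that have almost no sign change. Well separated clusters are known to produce such eigenvectors. We ask whether anything else produces them.

For a log-concave cluster we show that nothing else does, down to any fixed fraction of the top eigenvalue. If an eigenfunction in $\mathbb R^d$ has eigenvalue $\rho<1$ times the largest one, then each of its two signs carries at least a fraction $c\rho^4/(d\sqrt{\log(ed/\rho)})$ of its squared norm. The constant is universal, so the bound is uniform in the density, the bandwidth and the index of the eigenfunction. For separated log-concave mixtures this gives a finite sample guarantee that the sparse basis is identified without labels.

For a unimodal cluster the answer is the opposite. A monotone density, arbitrarily close to uniform, can have any number of almost nonnegative eigenfunctions with $\rho$ arbitrarily close to one.

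## 1. Introduction

The semi-supervised method of (Sinha and Belkin 2009) and the clustering method of (Shi, Belkin, and Yu 2009) share a selection rule. An eigenvector of the kernel matrix is taken to represent a cluster if it has no sign change up to a small precision. We call this rule the *sign test*. It is supported by two facts. The top eigenfunction of each cluster approximately survives in a separated mixture, and the other eigenfunctions of that cluster change sign.

The second fact is only qualitative. It holds for every distribution, including a mixture of many distant clusters. To justify a test with positive precision, one needs to know *how much* the other eigenfunctions of a single cluster change sign. In this paper we give such a bound for all log-concave clusters, and we show that there is none for unimodal clusters. Thus a second eigenfunction passing the test is evidence against log-concavity, but it need not indicate a low density valley.

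We know of no earlier bound of this kind for kernel operators. The analysis of (Schiebinger, Wainwright, and Yu 2015) concerns the leading eigenspace of a normalized operator rather than the sign test. The closest results are in spectral geometry. It is shown in (Jakobson and Nadirashvili 2002) that the positive and negative parts of Laplace eigenfunctions have comparable $L^p$ norms, with a constant depending on the manifold. The ratio need not tend to one (Beiner et al. 2022). Recently, (Ferraresso and Marletta 2026) used spherical means to show that a nonnegative function on $\mathbb R^3$ cannot approximately solve the Helmholtz equation. That argument relies on translation invariance, and in $\mathbb R^d$ its constant is exponentially small in $d$. The small bandwidth limit of our result is a Jakobson–Nadirashvili inequality for simple Dirichlet eigenvalues which is uniform over convex domains and convex potentials, and polynomial in the dimension.

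Section 2 sets up the problem and states the main theorem. Section 3 contains the analysis and its finite sample consequence. Section 4 treats convex domains and the unimodal counterexample, and section 5 discusses what remains open.

## 2. Framework

### 2.1 The sign test

Let $k(x,y)=\exp(-|x-y|^2/2\omega^2)$ and let $p$ be a probability density on $\mathbb R^d$. Given independent examples $z_1,\dots,z_u$ from $p$, the kernel matrix is $(K_u)_{ij}=k(z_i,z_j)/u$. Its population version is the compact positive operator on $L^2(p)$ given by
$$Lg(x)=L_pg(x)=\int k(x,y)g(y)p(y)\,dy .$$
The largest eigenvalue $\lambda_0$ is simple and has a positive unit eigenfunction $\phi_0$. We extend eigenfunctions to $\mathbb R^d$ by $\phi=L\phi/\lambda$.

Write $g=g^+-g^-$ for the positive and negative parts of a function or a vector, and define its *minority mass* by
$$m(g)=\frac{\min(\|g^+\|^2,\|g^-\|^2)}{\|g\|^2}.$$
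In (Sinha and Belkin 2009) a vector $v$ passes the test with precision $\epsilon$ if all entries of $v$, or all entries of $-v$, exceed $-\epsilon$. For a unit vector this implies $m(v)\le u\epsilon^2$. Lower bounds on $m$ therefore rule out false positives.

### 2.2 Main result

Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1.** *Let $p$ be any log-concave density on $\mathbb R^d$ and let $\omega>0$. If $\phi$ is an eigenfunction of $L$ with eigenvalue $\lambda=\rho\lambda_0$, where $0<\rho<1$, then*
$$m(\phi)\ \ge\ m_d(\rho):=\frac{c\,\rho^4}{d\sqrt{\log(ed/\rho)}} .$$

No smoothness, isotropy or eigengap is assumed, and $\phi$ may be any element of a multiple eigenspace. When $\omega$ is small, arbitrarily many eigenvalues have $\rho\ge1/2$, and one threshold serves for all of them.

## 3. Analysis of the Sign Test

In sections 3.1–3.3 we rescale so that $\omega=1$, and $p$ is log-concave. Define
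$$d\mu=\phi_0^2\,p\,dx,\qquad Pg=\frac{L(\phi_0g)}{\lambda_0\phi_0}.$$
Then $P$ is a self-adjoint Markov operator on $L^2(\mu)$ with spectrum in $[0,1]$. Norms and inner products in these sections, and in their proofs, are those of $L^2(\mu)$ unless marked otherwise. Normalize $\phi$ in $L^2(p)$ and put
$$f=\phi/\phi_0,\qquad t=1-\rho,\qquad \eta=\|f^-\|,\qquad \ell=\log(e/\eta).$$
Thus $Pf=\rho f$, $\|f\|=1$ and $0<\eta<1$. Since $\phi$ may be replaced by $-\phi$, it suffices to show that $\eta^2\ge m_d(\rho)$.

### 3.1 Brief Overview of the Analysis

Orthogonality gives $\int\phi^+\phi_0\,p=\int\phi^-\phi_0\,p$. This says little when $\phi^+$ lives where $\phi_0$ is tiny, which is exactly the situation of a true second cluster. The shape of $p$ has to enter elsewhere.

Our argument compares two facts. Under log-concavity, a nonnegative function with Rayleigh quotient near $\rho\lambda_0$ can be improved by moving it toward a ball that carries nearly the top eigenvalue. An eigenfunction, however, is a critical point of the Rayleigh quotient. The gain, which is of order $t$, must therefore be cancelled by the interaction between $\phi^+$ and $\phi^-$.

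We show that a ball of radius $O(d/\sqrt t)$ suffices, and that the interaction is roughly $t^{3/2}\eta^2$ per unit of displacement. The powers of $t$ cancel, which is why the result does not depend on the bandwidth. Proofs are given in the Appendix.

### 3.2 Consequences of Log-concavity

The first lemma gives discrete time versions of the gradient bound and the reverse logarithmic Sobolev inequality for diffusions (Bakry, Gentil, and Ledoux 2014).

**Lemma 1.** *Let $g\in L^2(\mu)$. Then $Pg$ is smooth, $|\nabla Pg|\in L^2(\mu)$, and the following hold.*

1) *If $g$ is locally Lipschitz and $|\nabla g|\in L^2(\mu)$, then $|\nabla Pg|\le P|\nabla g|$.*

2) *If $g\ge0$ and $n\ge1$, then $\sqrt n\,|\nabla P^ng|\le2\sqrt\ell\,P^ng+\eta\sqrt{P^n(g^2)}$.*

For a set $B$, let $\lambda_B$ be the top eigenvalue of the operator with weight $p1_B$.

**Lemma 2.** *There is a closed ball $B$ of radius $R=3d/\sqrt t$ with $\lambda_B\ge(1-t/2)\lambda_0$. It contains a point at which $p\ge e^{-3d}\sup p$.*

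From now on this point is the origin. The next lemma is an infinitesimal form of the Brunn–Minkowski inequality for principal eigenvalues (Brascamp and Lieb 1976; Colesanti 2005). It is obtained by differentiating the Prékopa–Leindler inequality, a device used in (Bobkov and Ledoux 2000).

**Lemma 3.** *Let $\Phi\ge0$ be a bounded $C^1$ function with bounded gradient, nonzero in $L^2(p)$. Put $\Psi=L\Phi$ and $J=\Psi\nabla\Phi-\Phi\nabla\Psi$. Then*
$$\int\Phi\Psi\log\frac{\lambda_B\Phi}{\Psi}\;p\ \le\ 2R\int|J|\,p+\int(x\cdot J)\,p. \tag{1}$$

If $\phi$ were nonnegative, the choice $\Phi=\phi$ would give $J=0$ and the contradiction $\lambda_B\le\lambda$. It remains to make this contradiction stable.

### 3.3 Interaction Between the Two Signs

Put
$$h=(P-\rho)f^+=(P-\rho)f^-,\qquad \Gamma=|\nabla f|,\qquad X=\langle f^+,Pf^-\rangle>0 .$$
We have $h=Pf^-$ where $f\ge0$, and $h=Pf^+$ where $f\le0$. Hence
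$$h=\min(Pf^+,Pf^-)\ge0,\qquad P|f|=\rho|f|+2h .$$
The function $h$ plays the role of the gradient measure on the nodal set in (Sogge and Zelditch 2011).

**Lemma 4.** *Let $Q=48\,t^{3/2}\eta^2\sqrt\ell/\rho$. Then*

1) *$\langle h,P^j\Gamma\rangle\le Q$ for every $j\ge0$, and $\int|f||\nabla h|\,d\mu\le Q$;*

2) *$X\le t\eta^2$ and $X\le4Q/\rho$.*

The obvious test function for Equation 1 is a smoothing of $|\phi|$. It leaves an error involving $x\cdot\nabla p$, which is hard to bound uniformly. We use instead
$$\Phi=\frac{\lambda\phi^2}{L|\phi|}. \tag{2}$$
Since $L|\phi|\ge\lambda|\phi|$, we have $\Phi\le|\phi|$, and therefore $\Phi\,L\Phi\le\lambda\phi^2$ pointwise. This gives that error a favorable sign.

**Lemma 5.** *The function in Equation 2 is admissible in Lemma 3 and satisfies*

1) $\lambda_0^{-1}\int\Phi\Psi\log(\lambda_B\Phi/\Psi)\,p\ \ge\ t\rho/2-18t\eta^2/\rho^3$,

2) $\lambda_0^{-1}\int|J|\,p\ \le\ 18Q/\rho^2$,

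3) $\lambda_0^{-1}\int(x\cdot J)\,p\ \le\ 32t\eta^2(d+\ell)+64Q/(\rho\sqrt t)$.

Substituting these bounds in Equation 1 yields Theorem 1.

### 3.4 Finite Sample Results

Let $p=\sum_{a=1}^q\pi_ap_a$, where $q\ge1$ and each $p_a$ is log-concave. We measure the overlap of the components by
$$\kappa^2=\sum_{a\ne b}\pi_a\pi_b\iint k(x,y)^2p_a(x)p_b(y)\,dx\,dy .$$
Let $\theta_1\ge\theta_2\ge\cdots$ list the eigenvalues of all the operators $\pi_aL_{p_a}$, with multiplicity.

**Assumption 1.** *The index $N$ satisfies $\theta_N>\theta_{N+1}$. The top eigenvalue of each $\pi_aL_{p_a}$ occurs exactly once in the list, at an index at most $N$.*

We call these $q$ indices *representative*. Let $\gamma$ be the smallest distance between distinct values among $\theta_1,\dots,\theta_{N+1}$, and let $m_*=m_d(\theta_N/\theta_1)$.

**Theorem 2.** *Suppose Assumption 1 holds, $0<\delta<1$, and*
$$\zeta:=\frac{\kappa}{\sqrt\delta}+\sqrt{\frac{\log(2/\delta)}u}\ \le\ c\,m_*\gamma\theta_N .$$
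*Then, with probability at least $1-\delta$, the top $N$ eigenvectors $v_i$ of $K_u$ satisfy $m(v_i)\le m_*/4$ if $i$ is representative, and $m(v_i)\ge m_*/2$ otherwise.*

Thus thresholding the minority mass at $m_*/3$ selects exactly one of these eigenvectors per cluster. The entrywise test with $\epsilon^2<m_*/(2u)$ accepts none of the other $N-q$. In (Sinha and Belkin 2009) the selected set may contain irrelevant eigenvectors, which Lasso removes using labels. Under the conditions of Theorem 2, labels are needed only to fit the $q$ coefficients.

## 4. Examples at Small Bandwidth

Both examples use a standard variational limit, which we prove for completeness. Eigenvalues are indexed from zero.

**Lemma 6.** *Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, let $W$ be bounded and measurable, and let $p\propto e^{-\omega^2W/2}1_\Omega$. Suppose the $j$th Dirichlet eigenvalue of $-\Delta+W$ is simple, with eigenfunction $\psi$. As $\omega\to0$, we have $\lambda_j/\lambda_0\to1$, and the suitably normalized $j$th eigenfunction of $L$ converges to $\psi$ in $L^2(\Omega)$. If $d=1$ the convergence is uniform.*

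### 4.1 Convex domains

If $W$ is convex, the density in Lemma 6 is log-concave. Letting $\omega\to0$ in Theorem 1 gives the following.

**Corollary 1.** *Let $W$ be a bounded convex function on a bounded convex domain in $\mathbb R^d$. If $\psi$ is a Dirichlet eigenfunction of $-\Delta+W$ for a simple eigenvalue other than the lowest, then $m(\psi)\ge c/(d\sqrt{\log(ed)})$.*

### 4.2 A staircase

Under the cluster assumption, a density with no valley counts as one cluster. The sign test does not respect this.

**Theorem 3.** *For every $q\ge1$ and $0<\tau<1$, there are a nonincreasing density $p$ on $[0,1]$, with values in $[1-\tau,1+\tau]$, and a bandwidth $\omega$ with the following property. The operator $L$ has $q$ orthonormal eigenfunctions, each with eigenvalue at least $(1-\tau)\lambda_0$ and each bounded below by $-\tau$ on $[0,1]$.*

The density is a shallow descending staircase. A slowly varying wave is almost completely reflected by an abrupt step, whether the step goes up or down. This effect, known in physics as quantum reflection, gives each plateau an eigenfunction that imitates a cluster. Hence log-concavity in Theorem 1 cannot be replaced by unimodality, or by being within a fixed factor of a log-concave density.

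## 5. Conclusion

We have shown that the sign test has no false positives on a log-concave cluster above a given relative eigenvalue, with a threshold that is polynomial in the dimension and independent of the bandwidth. On unimodal clusters it can have arbitrarily many.

We do not claim that the bound $m_d(\rho)$ is sharp. In particular, we do not know whether its dependence on $d$ or on $\rho$ can be removed.

## Appendix

### A.1 Known facts

The Prékopa–Leindler inequality (see Brascamp and Lieb 1976) states the following. If $0<s<1$ and nonnegative measurable functions satisfy $g_s((1-s)x+sy)\ge g_0(x)^{1-s}g_1(y)^s$ for all $x,y$, then $\int g_s\ge(\int g_0)^{1-s}(\int g_1)^s$.

Since $k$ is jointly log-concave, it follows that $L$ preserves log-concavity. So $\phi_0$, a multiple of the pointwise limit of $\lambda_0^{-n}L^n1$, is log-concave. Now $Pg(x)=\int g\,d\nu_x$, where
$$\nu_x(dy)\propto e^{x\cdot y-|y|^2/2}\phi_0(y)p(y)\,dy$$
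has a log-concave density with respect to the standard Gaussian measure. Such a measure is a 1-Lipschitz image of the Gaussian measure (Caffarelli 2000). The Gaussian Poincaré, concentration and isoperimetric inequalities then give the first two facts below.

**(F1)** If $Y\sim\nu_x$, then $\operatorname{Cov}Y\preceq I$ and $\log\mathbb Ee^{v\cdot(Y-\mathbb EY)}\le|v|^2/2$.

**(F2)** If $g\ge0$ is locally Lipschitz and $\nu_x(g=0)\ge1/2$, then $Pg(x)\le2P|\nabla g|(x)$.

By Proposition 1.1 of (Khudiakova, Maas, and Pedrotti 2024), reweighting such a measure by the exponential of an $a$-Lipschitz function moves it by at most $a$ in the $\infty$-Wasserstein distance. This gives the third fact.

**(F3)** There is a coupling of $Y\sim\nu_x$ and $Y'\sim\nu_{x'}$ with $|Y-Y'|\le|x-x'|$ almost surely.

### A.2 Proof of Lemma 1

The definition of $P$ shows that $Pg$ is smooth, and that $Pg(x)$ and $\nabla Pg(x)$ are continuous in $g\in L^2(\mu)$. Differentiation gives $\nabla Pg(x)=\operatorname{Cov}_{\nu_x}(Y,g(Y))$. By (F1), $|\nabla Pg|^2\le P(g^2)$, which is $\mu$-integrable.

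1) For $g\in C_c^\infty$, apply (F3) to $Pg(x')-Pg(x)$ and let $x'\to x$. A general $g$ is approximated in $L^2(\mu)$, together with its gradient, by cutting off and mollifying.

2) Let $H(a)=a\log a$. The entropy inequality $\mathbb E[gU]\le\mathbb EH(g)-H(\mathbb Eg)+\mathbb Eg\,\log\mathbb Ee^U$ and (F1) give, for $s>0$,
$$|\nabla Pg|\le\frac{PH(g)-H(Pg)}s+\frac s2Pg .$$
By part 1, $|\nabla P^ng|\le P^j|\nabla P(P^{n-j-1}g)|$ for $0\le j<n$. Apply the last display to $P^{n-j-1}g$ and average over $j$. Wherever $\sigma^2:=P^n(g^2)$ is finite, the sum telescopes to
$$|\nabla P^ng|\le\frac{P^nH(g)-H(P^ng)}{ns}+\frac s2P^ng .$$
Write $a=P^ng$, which is positive unless $g=0$. By Jensen's inequality the numerator is at most $2a\log(\sigma/a)$. Since $\log(\sigma/a)\le\ell+\eta\sigma/a$, it is at most $2\ell a+2\eta\sigma$. Take $s=2\sqrt{\ell/n}$ and use $\ell\ge1$. ∎

### A.3 Proof of Lemma 2

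Let $\Pi(dx,dy)=\mu(dx)\nu_x(dy)$. Since $0\preceq P\preceq1$, (F1) gives
$$\int|x-y|^2d\Pi=2\sum_i\langle x_i,(1-P)x_i\rangle\le2\sum_i\langle x_i,(1-P^2)x_i\rangle=2\int\operatorname{tr}\operatorname{Cov}(\nu_x)\,d\mu\le2d .$$

We use the usual localization by a quadratic partition of unity. Let $w\propto(R^2-|x|^2)^+$ with $\int w^2dx=1$. Then $\int|\nabla w|^2dx=d(d+4)/(2R^2)$. As $w$ is radial,
$$\int w(x-z)w(y-z)\,dz\ge1-\frac{|x-y|^2}{2d}\int|\nabla w|^2 .$$
The functions $g_z=\phi_0\,w(\cdot-z)$ therefore satisfy
$$\int\|g_z\|^2_{L^2(p)}dz=1,\qquad\int\langle g_z,Lg_z\rangle_{L^2(p)}dz\ge\lambda_0\Big(1-\frac{d(d+4)}{2R^2}\Big)>\lambda_0(1-t/2).$$
So some $g_z$ has Rayleigh quotient above $\lambda_0(1-t/2)$. Let $B$ be the closed ball of radius $R$ about this $z$.

Now let $p_B=\sup_Bp$, fix any $x_0$, and put $Tx=(x+x_0)/2$. For $x\in B$ we have
$$p(Tx)\ge\sqrt{p(x)p(x_0)}\ge p(x)\sqrt{p(x_0)/p_B}.$$
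So $p\,dx$ dominates $2^{-d}\sqrt{p(x_0)/p_B}$ times the image of $p1_B\,dx$ under $T$. Also $k(Tx,Ty)\ge k(x,y)$. The top eigenvalue is monotone in the measure and in the nonnegative kernel, so
$$\lambda_0\ge2^{-d}\sqrt{p(x_0)/p_B}\;\lambda_B .$$
Since $\lambda_B\ge\lambda_0/2$, we get $\sup p\le4^{d+1}p_B<e^{3d}p_B$. ∎

### A.4 Proof of Lemma 3

Let $b$ be the top eigenfunction for $p1_B$. It is continuous and positive on $B$, and $L(1_Bb)=\lambda_Bb$ there. For $0\le s\le1/2$ define
$$\Phi_s(z)=\max_{y\in B}\ \Phi\Big(\frac{z-sy}{1-s}\Big)^{1-s}b(y)^s .$$
The quotient $(\Phi_s(z)-\Phi(z))/s$ is $O(1+|z|)$, uniformly in $s$. As $s\downarrow0$ it converges to
$$\mathcal D\Phi(z):=\max_{y\in B}\big[(z-y)\cdot\nabla\Phi(z)+\Phi(z)\log b(y)\big]-\Phi(z)\log\Phi(z).$$
This includes the zeros of $\Phi$, where $\nabla\Phi=0$ and $\Phi_s=o(s)$.

Fix $x\in\mathbb R^d$ and $y\in B$. The function $k(x,x')p(x')$ is jointly log-concave, so the Prékopa–Leindler inequality gives
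$$L\Phi_s\big((1-s)x+sy\big)\ge\Psi(x)^{1-s}\big(\lambda_Bb(y)\big)^s .$$
Equality holds at $s=0$. Differentiating there by dominated convergence, and maximizing over $y$, we obtain
$$L(\mathcal D\Phi)\ge\mathcal D\Psi+\Psi\log\lambda_B .$$
Integrate against $\Phi p$ and use the symmetry of $L$:
$$\log\lambda_B\int\Phi\Psi\,p\le\int(\Psi\,\mathcal D\Phi-\Phi\,\mathcal D\Psi)\,p .$$
A difference of maxima is at most the maximum of the difference, so
$$\Psi\,\mathcal D\Phi-\Phi\,\mathcal D\Psi\le\max_{y\in B}(x-y)\cdot J+\Phi\Psi\log(\Psi/\Phi).$$
Finally $|y|\le2R$ on $B$, because $0\in B$. ∎

### A.5 Proof of Lemma 4

1) Let $n=\lfloor1/t\rfloor$, so that $n\ge1/(2t)$ and $\rho^n\ge\rho/e$. Put $a=2\sqrt{\ell/n}$ and $r=(\Gamma-af)^+$. We have
$$\rho^n\Gamma\le|\nabla P^nf^+|+|\nabla P^nf^-|,\qquad P^n|f|=\rho^nf+2P^nf^- .$$
Part 2 of Lemma 1 then gives
$$\rho^nr\le2aP^nf^-+2\eta\sqrt{P^n(f^2)/n},\qquad\text{so}\qquad\|r\|\le24\eta\sqrt{t\ell}/\rho .$$

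By part 1 of Lemma 1, $P\Gamma\ge\rho\Gamma$. Hence $Pr\ge(P\Gamma-a\rho f)^+\ge\rho r$, which implies $\langle r,(1-P)r\rangle\le t\|r\|^2$. In the same way $\langle f^-,(1-P)f^-\rangle\le t\eta^2$.

Now $\Gamma\le af+r$, and $h=(P-\rho)f^-$ is orthogonal to $f$. Therefore
$$\langle h,P^j\Gamma\rangle\le\langle h,P^jr\rangle=t\langle f^-,P^jr\rangle-\langle f^-,(1-P)P^jr\rangle\le2t\eta\|r\|\le Q .$$
Here we used the Cauchy–Schwarz inequality for the operator $(1-P)P^j$, which lies between $0$ and $1-P$.

Next, $|\nabla f^\pm|=\Gamma1_{\{\pm f>0\}}$ almost everywhere. By the symmetry of $P$ and the description of $h$,
$$\langle f^+,P|\nabla f^-|\rangle+\langle f^-,P|\nabla f^+|\rangle\le\langle h,\Gamma\rangle\le Q. \tag{3}$$
On the open set $\{\pm f>0\}$ we have $h=Pf^\mp$, so $|\nabla h|\le P|\nabla f^\mp|$ there. Equation 3 thus gives $\int|f||\nabla h|\,d\mu\le Q$.

2) First, $X=\langle f^-,(P-\rho)f^-\rangle\le t\eta^2$. For the second bound, take $x$ with $f(x)>0$. If $\nu_x(f<0)\le1/2$, then (F2) gives $Pf^-\le2P|\nabla f^-|$ at $x$. Otherwise (F2) gives $\rho f^+\le Pf^+\le2P\Gamma$ at $x$. In both cases
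$$f^+Pf^-\le2f^+P|\nabla f^-|+2hP\Gamma/\rho .$$
Integrating, $X\le2Q+2Q/\rho$. ∎

### A.6 Proof of Lemma 5

The function $\Phi$ is smooth, $0\le\Phi\le|\phi|$, and $|\nabla\Phi|\le2|\nabla\phi|+|\nabla L|\phi||/\lambda$. So it is admissible. Put
$$G=P|f|=\rho|f|+2h,\qquad\alpha=\rho|f|/G\in[0,1],$$
$$F=\rho f^2/G=\alpha|f|,\qquad V=|f|-F=2\alpha h/\rho .$$
Then $\Phi=\phi_0F$, $\Psi=\lambda_0\phi_0PF$, and $J=\lambda_0\phi_0^2(PF\,\nabla F-F\,\nabla PF)$. Since $P\succeq0$,
$$\langle F,PF\rangle\ge2\langle F,P|f|\rangle-\langle|f|,P|f|\rangle=2\rho-(\rho+4X)=\rho-4X. \tag{4}$$

**Part 1.** We have $\log(\lambda_B/\lambda)\ge\log\frac{1-t/2}{1-t}\ge t/2$. Using $\log a\ge1-1/a$ with $a=\rho F/PF$, the quantity to be bounded is at least
$$\frac t2\langle F,PF\rangle+\langle F,PF\rangle-\frac{\|PF\|^2}\rho=\frac t2\langle F,PF\rangle-\frac1\rho\langle F-f,P(P-\rho)(F-f)\rangle .$$
Now $P(P-\rho)\preceq t$. Also $h\le Pf^-$, so $\|F-f\|\le2\eta+\|V\|\le4\eta/\rho$. Equation 4 and $X\le t\eta^2$ finish this part.

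**Part 2.** Differentiating $F=\rho f^2/G$ gives, almost everywhere,
$$\nabla F=2\alpha\nabla|f|-\alpha^2\nabla G/\rho,$$
$$G\nabla F-F\nabla G=4\alpha\,(h\nabla|f|-|f|\nabla h),$$
$$\nabla V=(1-\alpha)^2\nabla|f|+2\alpha^2\nabla h/\rho .$$
Let $U=h\Gamma+|f||\nabla h|$, so that $\int U\,d\mu\le2Q$ by Lemma 4. Since $(1-\alpha)G=2h$ and $\alpha G=\rho|f|$, the three identities imply
$$|\nabla F|\le2\Gamma+P\Gamma/\rho,\qquad|G\nabla F-F\nabla G|\le4U,\qquad G|\nabla V|\le2U .$$
We have $PF=G-PV$, and by Lemma 1,
$$\int F|\nabla PV|\,d\mu\le\langle|f|,P|\nabla V|\rangle=\langle G,|\nabla V|\rangle .$$
Consequently
$$\lambda_0^{-1}\int|J|\,p\le6\int U\,d\mu+\langle V,P|\nabla F|\rangle\le12Q+\frac2\rho\Big(2Q+\frac Q\rho\Big)\le\frac{18Q}{\rho^2}.$$

**Part 3.** For a bounded $C^1$ function $g$ with bounded gradient, let $\mathcal M(g)=\int\operatorname{div}(xg)\,p$. This is the derivative at $s=1$ of
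$$\int s^dg(sx)p(x)\,dx=\int g(x)p(x/s)\,dx .$$
For $s\ge1$, log-concavity and our choice of origin give
$$p(x/s)\ge p(x)^{1/s}p(0)^{1-1/s}\ge e^{-3d(1-1/s)}p(x).$$
Hence
$$\mathcal M(g)\ge-3d\int g\,p\qquad\text{whenever }g\ge0. \tag{5}$$

Write $J=\nabla(\Phi\Psi)-2\Phi\nabla\Psi$, use $\nabla_xk=-(x-y)k$, and symmetrize in $x$ and $y$. This gives the virial identity
$$\int(x\cdot J)\,p=\mathcal M(\Phi\Psi)-d\int\Phi\Psi\,p+\lambda_0\int|x-y|^2F(x)F(y)\,d\Pi .$$
The identity does not use the sign of $\Phi$. It therefore also holds for $(\phi,\lambda\phi,f)$ in place of $(\Phi,\Psi,F)$, with left side zero.

Subtract the two identities. The function $g=\lambda\phi^2-\Phi\Psi$ is nonnegative, and $\int gp\le4\lambda_0X$ by Equation 4. Moreover, since $0\le F\le|f|$,
$$F(x)F(y)-f(x)f(y)\le2f^+(x)f^-(y)+2f^-(x)f^+(y).$$
With Equation 5 we obtain
$$\lambda_0^{-1}\int(x\cdot J)\,p\le16dX+4Z,\qquad Z:=\int|x-y|^2f^+(x)f^-(y)\,d\Pi. \tag{6}$$

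The Fourier transform of $e^{-|x|^2/4}$ is positive and at most $2^{d/2}$ times that of $e^{-|x|^2/2}$. So the kernel $e^{-|x-y|^2/4}$ has operator norm at most $2^{d/2}\lambda_0$ on $L^2(p)$. Jensen's inequality for the probability measure $f^+(x)f^-(y)\,d\Pi/X$ gives
$$e^{Z/(4X)}\le\frac1{\lambda_0X}\iint e^{-|x-y|^2/4}\phi^+(x)\phi^-(y)p(x)p(y)\,dx\,dy\le\frac{2^{d/2}\eta}X .$$
Using $X\le t\eta^2$, $\log(1/t)\le1/\sqrt t$ and $X\log(t\eta^2/X)\le t\eta^2$, we find
$$\frac Z4\le X\Big(d+\log\frac1\eta+\log\frac1t+\log\frac{t\eta^2}X\Big)\le t\eta^2(d+\ell)+\frac X{\sqrt t}.$$
Substitute this in Equation 6 and apply part 2 of Lemma 4. ∎

### A.7 Proof of Theorem 1

Insert Lemma 5 and the values of $R$ and $Q$ into Equation 1. Dividing by $t$ gives
$$\rho\le C\eta^2\big(d\sqrt\ell/\rho^3+\ell\big). \tag{7}$$
Since $\sqrt\ell\le\ell\le1/\eta$, this first shows that $\eta\ge c\rho^4/d$. Hence $\ell\le C\Lambda$, where $\Lambda=\log(ed/\rho)$. As $\sqrt\Lambda\le\Lambda\le d/\rho$, the bracket in Equation 7 is at most $Cd\sqrt\Lambda/\rho^3$. Thus $\eta^2\ge c\rho^4/(d\sqrt\Lambda)$. ∎

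### A.8 Proof of Theorem 2

Attach to each example its component $a_i$. Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel $k(x,y)1_{\{a=b\}}$ on $\mathbb R^d\times\{1,\dots,q\}$. Define $S:\mathcal H\to\mathbb R^u$ by $(Sg)_i=g(z_i,a_i)/\sqrt u$, so that $\|S\|\le1$. Let $T=\mathbb E\,S^*S$. Its nonzero eigenvalues are the $\theta_i$. An eigenfunction for $\theta_i$ is a tuple $(g_1,\dots,g_q)$ with $\pi_aL_{p_a}g_a=\theta_ig_a$.

Each of the following holds with probability at least $1-\delta/3$.

- $\|K_u-SS^*\|\le C\zeta$. This is Markov's inequality, since the expected squared Frobenius norm is at most $\kappa^2$.
- $\|S^*S-T\|\le C\zeta$. This is Hoeffding's inequality for Hilbert–Schmidt operators (Rosasco, Belkin, and De Vito 2010).
- $\big|\,\|(Sg)^\pm\|^2-\mathbb E(g^\pm)^2\big|\le C\zeta\|g\|_{\mathcal H}^2$ for all $g\in\mathcal H$. This is the Rademacher bound (Bartlett and Mendelson 2002). The unit ball of $\mathcal H$ has complexity $O(u^{-1/2})$, its elements take values in $[-1,1]$, and $s\mapsto(s^\pm)^2$ is 2-Lipschitz there.

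Assume all three. Let $v=v_i$ be a unit eigenvector with $i\le N$. By Weyl's inequality its eigenvalue is within $C\zeta$ of $\theta_i$, so $\|(SS^*-\theta_i)v\|\le C\zeta$. Then $g=S^*v/\theta_i$ satisfies
$$\|g\|_{\mathcal H}\le1/\theta_N,\qquad\|Sg-v\|\le C\zeta/\theta_N,\qquad\|(T-\theta_i)g\|_{\mathcal H}\le C\zeta/\theta_N .$$
The projection $g'$ of $g$ on the $\theta_i$-eigenspace of $T$ is thus within $C\zeta/(\gamma\theta_N)$ of $g$. Since $\gamma\le\theta_N\le1$, it follows that
$$\big|\,\|v^\pm\|^2-\mathbb E(g'^\pm)^2\big|\le\frac{C\zeta}{\gamma\theta_N}\le\frac{m_*}8,$$
provided the constant in the hypothesis is small enough.

If $i$ is representative, then $g'$ has one sign, so $m(v)\le m_*/8$. Otherwise Theorem 1 applies to every nonzero component of $g'$, with $\rho\ge\theta_N/\theta_1$. As $m_d$ is increasing,
$$\mathbb E(g'^\pm)^2\ge m_*\,\mathbb Eg'^2\ge3m_*/4 ,$$
and so $m(v)\ge m_*/2$. ∎

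### A.9 Proof of Lemma 6

We may assume $W\ge0$. Let $w=e^{-\omega^2W/2}1_\Omega$, and let $G_\omega$ be convolution with the $N(0,\omega^2I)$ density. Up to a constant factor, $L$ is the operator $\phi\mapsto G_\omega(w\phi)$. Denote the eigenvalues of the latter by $1-\omega^2E_i^\omega/2$. In terms of $A=w\phi\in L^2(\Omega)$, the numbers $E_i^\omega$ are the min–max values of $\mathcal E_\omega(A)/\int_\Omega A^2/w$, where
$$\mathcal E_\omega(A)=\frac2{\omega^2}\int\big(1-e^{-\omega^2|\xi|^2/2}\big)|\hat A(\xi)|^2d\xi+\frac2{\omega^2}\int_\Omega\big(e^{\omega^2W/2}-1\big)A^2 .$$
On $H_0^1(\Omega)$ these forms converge to $\mathcal E(A)=\int|\nabla A|^2+WA^2$. So $\limsup E_i^\omega\le E_i$, the $i$th Dirichlet eigenvalue. Since $E_i^\omega\ge0$, it follows that $\lambda_j/\lambda_0\to1$.

The Fourier multiplier in $\mathcal E_\omega$ increases to $|\xi|^2$ as $\omega\downarrow0$. By the Kolmogorov–Riesz criterion, sequences with $\omega\to0$ and bounded norm and energy are therefore precompact in $L^2(\Omega)$. By Fatou's lemma their limits lie in $H^1_0(\Omega)$, with energy at most the lower limit of the energies.

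Along subsequences, the first $j+1$ normalized eigenfunctions thus converge to orthonormal functions $A_0,\dots,A_j$ with $\mathcal E(A_i)\le E_i$. By induction on $i$, each $A_i$ is an eigenfunction for $E_i$. Simplicity makes $A_j$ a multiple of $\psi$.

Finally, $|\xi|^2e^{-\omega^2|\xi|^2}$ is bounded by the same multiplier. So the eigenfunctions $G_\omega A/(1-\omega^2E_j^\omega/2)$ are bounded in $H^1$. For $d=1$ this gives uniform convergence. ∎

### A.10 Proof of Theorem 3

Let $M$ be large. Constants in this proof may depend on $q$. We construct points $0=x_0<\dots<x_q$ and set $W=i$ on $(x_{i-1},x_i)$. Let $y(x,E)$ solve
$$-y''+Wy=Ey,\qquad y(0)=0,\quad y'(0)=1 .$$
Choose the lengths $l_i=x_i-x_{i-1}\in[M,M+\pi]$ successively so that $y(x_i,i+1)=0$. This is possible because $y(\cdot,i+1)$ is a sinusoid of frequency one on the $i$th plateau.

Fix $i$ and consider $E=i+\sigma^2$ with $\sigma l_i\in[\pi/4,5\pi/4]$. On each earlier plateau the frequency lies in $[1,\sqrt q]$. So the transfer matrices on $[0,x_{i-1}]$ and their inverses are $O(1)$, and their derivatives in $E$ are $O(M)$. Since $E-i=O(M^{-2})$, we get $y(x_{i-1},E)=O(1/M)$, while $|y'(x_{i-1},E)|$ is bounded below.

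Rescale $y$ so that $y'(x_{i-1})=1$. Then $y=O(1)$ on $[0,x_{i-1}]$, and on the $i$th plateau
$$y=\frac{\sin\sigma(x-x_{i-1})}\sigma+O(M^{-1}),\qquad y'=\cos\sigma(x-x_{i-1})+O(M^{-2}). \tag{8}$$

Let $z$ solve the same equation with $z(x_q)=0$ and $z'(x_q)=-1$. Since $W>E$ to the right of $x_i$, we have $z\ge0$ and $z'<0$ on $[x_i,x_q]$. By Equation 8, the Wronskian $y'z-yz'$ at $x_i$ is positive when $\sigma l_i=\pi/4$ and negative when $\sigma l_i=5\pi/4$. For some intermediate $\sigma$ we therefore have $y=\beta z$ with $\beta\neq0$, and $y$ is a Dirichlet eigenfunction.

If $\sigma l_i\le3\pi/4$ then $y(x_i)>0$, and otherwise $y'(x_i)<0$. In either case $\beta>0$, so $y\ge0$ on $[x_i,x_q]$. On the $i$th plateau, $\sin\sigma(x-x_{i-1})\ge\min(0,\sin\sigma l_i)$. Together with $y(x_i)\ge0$ and Equation 8, this gives $y\ge-O(1/M)$ there.

Thus $y\ge-O(1)$ on all of $[0,x_q]$, while by Equation 8 its mean square is at least a constant times $M^2$. Normalized to mean square one, it is at least $-\tau/2$ once $M$ is large.

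This gives $q$ eigenfunctions with distinct eigenvalues, one in each interval $(i,i+1)$. Dirichlet eigenvalues on an interval are simple, so Lemma 6 applies. For small $\omega$, the nonincreasing density $p\propto e^{-\omega^2W/2}$ on $[0,x_q]$ has $q$ orthonormal eigenfunctions that are at least $-\tau$, with eigenvalues at least $(1-\tau)\lambda_0$. The ratio of its largest and smallest values tends to one as $\omega\to0$. Dividing the coordinate and the bandwidth by $x_q$ completes the proof. ∎
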